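# Sharp Rates for Kronecker Product Approximation of Blurring Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured restoration methods replace a blurring matrix by a sum of $s$ Kronecker products. In this paper, we study how fast the smallest possible spectral norm error decays with $s$. We assume a spatially invariant point spread function (PSF) of half-width $w$, zero or reflective boundary conditions, and images of side at least $5w$.

First, we show that the decay is governed by rank-one images. For every PSF and every $r>1/2$, the matrix can be approximated at rate $s^{-r}$ if and only if blurred rank-one images have rank-$s$ approximations at that rate, up to a factor $\sqrt{\log(2+w/s)}$ that cannot be removed.

Second, for PSFs of bounded variation, we construct approximations with Toeplitz or Toeplitz-plus-Hankel factors and error $O(s^{-3/2})$, uniformly in the resolution. For $s$ up to a small multiple of $w$, this order is optimal exactly when the PSF has an edge that is not parallel to an axis, as out-of-focus blur does. The lower bound allows arbitrary factors. We also find the sharp exponents for camera shake acting on images of smoothness $0<\beta\le1$.

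Finally, in the same range of $s$, the standard SVD construction has error at least of order $s^{-1}$ for every convex polygonal aperture with an oblique side.

**Key words.** image restoration, Kronecker product approximation, spectral norm, point spread function, structured FISTA

## 1. Introduction

A camera does not record a point of light as a point. Defocus spreads it over a copy of the lens aperture, and camera shake draws it out along a curve. The resulting pattern is the point spread function (PSF), and image restoration tries to undo its effect. When the PSF is the same at every location, the data satisfy
$$b=Ax+e,$$
where $x$ holds the pixels of an $n\times n$ image, $A$ is the blurring matrix and $e$ is noise. Since $A$ is ill-conditioned, one usually minimizes
$$\Phi(x)=\tfrac12\|Ax-b\|_2^2+\tfrac{\lambda^2}{2}\|x\|_2^2+\Psi(x),\tag{1.1}$$
where $\lambda>0$ and the closed proper convex function $\Psi$ encodes constraints or sparsity.

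A well-established way to organize the computation is to replace $A$ by
$$A_s=\sum_{i=1}^sK_i\otimes H_i,\qquad\text{which maps an image } X \text{ to } \sum_{i=1}^s H_iXK_i^T.\tag{1.2}$$
Van Loan and Pitsianis [21] found the best such approximation in the Frobenius norm. Kamm and Nagy [12] and Nagy, Ng and Perrone [19] reduced its computation for blurring matrices to an SVD of the weighted PSF. See [15] for other structures and [9] for bounds on the exact Kronecker rank.

Chen, Nagy, Xi and Yu [7] combined (1.2) with FISTA [4] to obtain the structured method sFISTA, whose cost per iteration is proportional to $s$. They observed that five terms suffice in their defocus and camera shake tests, and attributed this to rapid decay of the singular values of the PSF.

Their analysis leaves open how many terms a given accuracy requires. It uses $\|A-A_s\|_F$, which grows with the image size for a fixed PSF, whereas the model error on an image is controlled by $\|A-A_s\|_2$. Dressler, Uschmajew and Chandrasekaran [8] showed by an artificial example that the two norms can call for very different approximations. They proposed an alternating method for the spectral norm, with convergence to partial optima. We know of no earlier sharp spectral norm rate for defocus or motion blur.

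In this paper, we prove three results. Let $E_s$ be the smallest spectral norm error in (1.2) over arbitrary factors, and let $\widetilde E_s$ be the smallest error when the factors are one-dimensional blurring matrices. Let $T_s$ be the largest Frobenius distance from the blur of a unit rank-one image to the images of rank at most $s$. Throughout, the PSF has half-width $w$ and $n\ge5w$.

1. **Rank-one images determine the rate** (Theorem 3.4). For every PSF,
$$T_s\le E_s\le\widetilde E_s,\qquad \widetilde E_{6s}\le C\sqrt{\log(2+w/s)}\;\sum_{j\ge0}2^{j/2}\,T_{2^js}.$$
The logarithmic factor is attained in Example 3.

2. **Apertures obey a universal law** (Theorems 3.5–3.7). Let the PSF be the discretization of a fixed function of bounded variation. If that function has an oblique edge, then $E_s\asymp\widetilde E_s\asymp s^{-3/2}$ for $s\le cw$. Otherwise $\widetilde E_s=o(s^{-3/2})$. For images of smoothness $\beta\in(0,1]$ and $s\le cw$, the sharp orders are $s^{-3/2-\beta}$ for oblique edges and $s^{-1/2-\beta}$ for oblique motion.

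3. **The SVD construction is not optimal** (Theorem 4.1). For every convex polygonal aperture with an oblique side, its error is at least $c/s$ for $s\le cw$. At fine resolution, it therefore needs at least of order $\delta^{-1}$ terms to reach accuracy $\delta$, while $O(\delta^{-2/3})$ terms are enough.

Several tools come from elsewhere. Lemma 3.1 is a theorem of Carl and Pajor [6], in the random form studied in [11]. Random projections have been used for entrywise matrix approximation in [1, 5]. Distributing a budget over scales, and gaining half an order from random subspaces, go back to Maiorov [18] and Kashin [13]. The main new ingredient in the first result is Lemma 3.3, a change of density in the spirit of [14, 17].

Section 2 relates blurring matrices to their symbols. Section 3 contains the main theorems and their consequences for sFISTA. Section 4 treats three examples, and Section 5 concludes.

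## 2. Kronecker Decomposition

A PSF is a real array $P$ on $\mathbb Z^2$ supported in $[-w,w]^2$, where $w\ge1$ is an integer. We regard finitely supported arrays as matrices. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, while $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. Positive constants $c,C$ may change from line to line, and never depend on $s$, $w$ or $n$. The symbol of an array $Q$ is
$$\widehat Q(\xi,\eta)=\sum_{a,b}Q(a,b)\,e^{-\mathrm i(a\xi+b\eta)}.$$

Let $\bar X$ be the extension of an image $X$ to $\mathbb Z^2$, either by zero or by repeated reflection. Let $\|\bar X\|$ be its $\ell_2$ norm, taken over one $2n\times2n$ period in the reflective case. The blurring matrix $A(Q)$ maps $X$ to the restriction of $Q*\bar X$ to $\{1,\dots,n\}^2$. We put $A=A(P)$ and write $AX$ for the blurred image. Since $\|\bar X\|\le2\|X\|_F$,
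$$\|A(Q)\|_2\le2\|\widehat Q\|_\infty.\tag{2.1}$$

If $Q$ has rank at most $s$, then $A(Q)$ has the form (1.2). Its factors are Toeplitz for zero boundary conditions and Toeplitz-plus-Hankel for reflective ones. The quantities of the introduction are
$$E_s=\inf_{K_i,H_i}\Big\|A-\sum_{i\le s}K_i\otimes H_i\Big\|_2,\qquad \widetilde E_s=\inf_{\operatorname{rank}Q\le s}\|A-A(Q)\|_2,$$
$$T_s=\max_{\|u\|_2=\|v\|_2=1}\Big(\sum_{i>s}\sigma_i\big(A(uv^T)\big)^2\Big)^{1/2}.$$
Every matrix of the form (1.2) maps a rank-one image to an image of rank at most $s$. Hence
$$T_s\le E_s\le\widetilde E_s.\tag{2.2}$$

The construction of [12, 19], which is the one used in [7], stores $P$ at the center of an $n\times n$ array and takes $A(P_s)$ with
$$P_s=W_1^{-1}[W_1PW_2]_s\,W_2^{-1}.\tag{2.3}$$
Here $[\cdot]_s$ is the truncated SVD. For zero boundary conditions, the weights are diagonal with entries $\sqrt{n-|a|}$, $|a|\le n/2$. For reflective ones, they are Cholesky factors of the symmetric Toeplitz matrix with first row $[n,1,0,1,0,\dots]$, whose eigenvalues lie in $[n/2,3n/2]$. In both cases their condition numbers are at most $2$.

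The next two lemmas connect the spectral norm problem with entrywise approximation of the symbol. The first is de la Vallée Poussin interpolation.

**Lemma 2.1.** *Let $D$ be a real array supported in $[-R,R]^2$, where $R\ge1$ is an integer. Put $L=3R$, $\theta_j=2\pi j/L$ and $M=[\widehat D(\theta_j,\theta_l)]_{j,l\in\mathbb Z_L}$. For every complex $L\times L$ matrix $B$ there is a real array $D'$, supported in $[-2R,2R]^2$, with*
$$\operatorname{rank}D'\le2\operatorname{rank}B,\qquad\|\widehat D-\widehat{D'}\|_\infty\le3\|M-B\|_{\max}.$$

*Proof.* Let $\tau(a)=\min\{1,(2-|a|/R)_+\}$ and
$$(\mathcal IB)(a,b)=\tau(a)\tau(b)\,L^{-2}\sum_{j,l}B_{jl}\,e^{\mathrm i(a\theta_j+b\theta_l)}.$$
The linear map $\mathcal I$ does not increase rank. The $L$-periodization of $D$ agrees with $D$ for $|a|,|b|<2R$, so $\mathcal IM=D$. The symbol of $\mathcal IB$ is
$$L^{-2}\sum_{j,l}B_{jl}\,\widehat\tau(\xi-\theta_j)\,\widehat\tau(\eta-\theta_l).$$
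The sequence $R\tau$ is the convolution of the indicators of two integer intervals of lengths $3R$ and $R$. Cauchy–Schwarz and the discrete Parseval identity therefore give $L^{-1}\sum_j|\widehat\tau(\xi-\theta_j)|\le\sqrt3$.

Take $D'=\operatorname{Re}\mathcal IB$. Passing to the real part of an array at most doubles its rank and does not increase the supremum of its symbol. ∎

**Lemma 2.2.** *For every $A_s$ of the form (1.2), with $s\ge0$, there is a function $B(\xi,\eta)=\sum_{i\le s}f_i(\xi)g_i(\eta)$ such that $\|\widehat P-B\|_\infty\le\frac53\|A-A_s\|_2$.*

*Proof.* Let $X(a,b)=e^{\mathrm i(a\xi+b\eta)}$, and let $X'$ be its restriction to $w<a,b\le n-w$. Then $\langle AX,X'\rangle=(n-2w)^2\widehat P(\xi,\eta)$. The function $B=(n-2w)^{-2}\langle A_sX,X'\rangle$ has the required form. The bound follows from $\|X\|_F\|X'\|_F=n(n-2w)\le\frac53(n-2w)^2$. ∎

## 3. Optimal Kronecker Approximation

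In this section, we first recall a sketching bound and combine it with a reweighted SVD to treat arbitrary PSFs. We then use regularity to remove the logarithmic factor, prove matching lower bounds, and apply the results to sFISTA. For $r>0$ we write
$$\omega(L,r)=\sqrt{\log(2+L/r)/r}.$$

### 3.1. Sketching in the maximum norm

We include a proof of the following form of the Carl–Pajor theorem [6, 11], because the algorithm below uses its random version.

**Lemma 3.1.** *Let $M=UV^T$ be a complex $L\times L$ matrix, where every row of $U$ and $V$ has squared norm at most $\gamma$. Let $G$ be a real standard Gaussian matrix with $k$ columns. With probability at least $1-e^{-k/8}$, there is a complex matrix $Z$ such that*
$$\|M-Z(VG)^T\|_{\max}\le C\gamma\,\omega(L,k).$$

*Proof.* Normalize $\gamma=1$. Let $v_1,\dots,v_{2L}$ be the real and imaginary parts of the rows of $V$, and let $\mathcal K$ be the convex hull of the vectors $\pm v_j$. Define $t>0$ by $e^{t^2/2}=2+512L/k$, and put
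$$S=\{y:|\langle y,v_j\rangle|\le t\text{ for all }j\}.$$

Let $g$ be a standard Gaussian vector. Šidák's inequality [20] bounds the Gaussian measure of an intersection of symmetric slabs from below by the product of their measures. Thus
$$\Pr(g\in S)\ge(1-e^{-t^2/2})^{2L}\ge e^{-k/128}.$$
Gaussian concentration gives $\Pr(g\in S)\le\exp(-\frac12(\mathbb E\operatorname{dist}(g,S))^2)$. Hence $\mathbb E\operatorname{dist}(g,S)\le\sqrt k/8$.

Put $\rho=8t/\sqrt k$, and let $\Sigma$ be the set of unit vectors in $\mathcal K/\rho$. If $\Sigma$ is nonempty, split $g$ into its nearest point in $S$ and a remainder to obtain
$$\mathbb E\max_{y\in\Sigma}\langle g,y\rangle\le t/\rho+\sqrt k/8=\sqrt k/4.$$
Gordon's inequality [10], with $g_k$ standard Gaussian in $\mathbb R^k$, now gives
$$\mathbb E\min_{y\in\Sigma}\|G^Ty\|_2\ \ge\ \mathbb E\|g_k\|_2-\mathbb E\max_{y\in\Sigma}\langle g,y\rangle\ \ge\ \sqrt{2k/\pi}-\sqrt k/4\ \ge\ \sqrt k/2.$$
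By concentration, $\ker G^T$ misses $\Sigma$ with probability at least $1-e^{-k/8}$. This is also true if $\Sigma$ is empty.

On that event, $\mathcal K\cap\ker G^T$ lies in the ball of radius $\rho$. For every real $u$, linear programming duality yields
$$\min_z\max_j|\langle u-Gz,v_j\rangle|=\max_{y\in\mathcal K\cap\ker G^T}\langle u,y\rangle\le\rho\|u\|_2.$$
Apply this to the real and imaginary parts of each row of $U$. ∎

**Corollary 3.2.** *Let $D$ be a real array supported in $[-R,R]^2$, and let $r>0$. There is a real array $D'$ of rank at most $r$, supported in $[-2R,2R]^2$, with*
$$\|\widehat D-\widehat{D'}\|_\infty\le C\min\{\|D\|_1,\;R\|D\|_2\}\;\omega(R,r).$$

*Proof.* The factorization
$$\widehat D(\xi,\eta)=\sum_{a,b}\Big(|D_{ab}|^{1/2}e^{-\mathrm ia\xi}\Big)\Big(\operatorname{sgn}(D_{ab})\,|D_{ab}|^{1/2}e^{-\mathrm ib\eta}\Big)$$
has $\gamma=\|D\|_1$. Writing $\widehat D$ as the bilinear form of $D$ on two exponential vectors, and rescaling, gives another with $\gamma=(2R+1)\|D\|_2$. If $r<2$, take $D'=0$. Otherwise apply Lemma 3.1 with $k=\lfloor r/2\rfloor$, followed by Lemma 2.1. ∎

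In particular, (2.1) shows that every PSF satisfies
$$\widetilde E_s\le C\|P\|_1\,\omega(w,s).\tag{3.1}$$

### 3.2. Determining the rate from rank-one images

To go beyond the order $s^{-1/2}$ in (3.1), we remove a low-rank part before sketching. For a complex $L\times L$ matrix $M$ and probability vectors $\mu,\nu$, define
$$M_{\mu,\nu}=\big[\sqrt{\mu_j}\,M_{jl}\sqrt{\nu_l}\big],\qquad N_k(M)=\max_{\mu,\nu}\sum_{i>k}\sigma_i(M_{\mu,\nu}).$$
It is known that $N_0(M)$ is the smallest $\gamma$ allowed in Lemma 3.1; see [16]. For $k\ge1$, the best rank-$k$ approximation changes with the weights. The next lemma finds a single truncation that works for all of them.

**Lemma 3.3.** *For every $M$ and $k\ge1$, we can write $M=M_0+UV^T$, where $\operatorname{rank}M_0\le2k$ and every row of $U$ and $V$ has squared norm at most $8N_k(M)$.*

*Proof.* If $N_k=N_k(M)$ vanishes, then $\operatorname{rank}M\le k$ and we take $M_0=M$. Otherwise put $t=N_k/k$. For positive weights, the rank of $M_{\mu,\nu}$ equals that of $M$. Define
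$$F(\mu,\nu)=\sum_{i\le\operatorname{rank}M}\log\big(t+\sigma_i(M_{\mu,\nu})\big).$$
Let $(\mu,\nu)$ maximize $F$ over the probability vectors whose entries are all at least $1/(2L)$. The SVD of $M_{\mu,\nu}$ gives
$$M_{jl}=\sum_i\sigma_if_i(j)\overline{g_i(l)},\tag{3.2}$$
with the $f_i$ orthonormal in $\ell_2(\mu)$ and the $g_i$ orthonormal in $\ell_2(\nu)$.

We compute the derivative of $F$ in $\mu$. Write $S=M_{\mu,\nu}^*M_{\mu,\nu}=\sum_j\mu_jm_jm_j^*$, where $m_j(l)=\overline{M_{jl}}\sqrt{\nu_l}$. The range of $S$ does not depend on $\mu$. On this range, $S$ is positive definite and $F=\operatorname{tr}\varphi(S)$ with $\varphi(x)=\log(t+\sqrt x)$. The component of $m_j$ along the $i$th eigenvector of $S$ has modulus $\sigma_i|f_i(j)|$. Therefore
$$\frac{\partial F}{\partial\mu_j}=m_j^*\varphi'(S)m_j=\frac12\sum_i\frac{\sigma_i}{t+\sigma_i}|f_i(j)|^2\ \ge0.$$
It follows that
$$\sum_j\mu_j\frac{\partial F}{\partial\mu_j}=\frac12\sum_i\frac{\sigma_i}{t+\sigma_i}\le\frac12\Big(k+\frac{N_k}{t}\Big)=k.$$

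The average of the uniform vector and the $j$th coordinate vector is feasible, so the derivative of $F$ from $\mu$ toward it is nonpositive. All partial derivatives are nonnegative, and hence $\frac12\,\partial F/\partial\mu_j\le k$. Thus
$$\sum_i\frac{\sigma_i}{t+\sigma_i}|f_i(j)|^2\le4k\qquad\text{for every }j.$$
Since $k\sigma_{2k}\le N_k$, we have $\sigma_i\le t$ for $i>2k$. Consequently
$$\sum_{i>2k}\sigma_i|f_i(j)|^2\le8kt=8N_k.$$
The same argument applies to the $g_i$. Let $M_0$ be the sum of the first $2k$ terms of (3.2). Let $U$ and $V$ have columns $\sqrt{\sigma_i}f_i$ and $\sqrt{\sigma_i}\,\overline{g_i}$ for $i>2k$. ∎

Lemmas 3.1 and 3.3 show that every matrix satisfies
$$\inf_{\operatorname{rank}B\le3k}\|M-B\|_{\max}\le C\,N_k(M)\,\omega(L,k).\tag{3.3}$$
This can be compared with the dimension-free bounds of order $kh_k$ discussed in [22], where $h_k\ge\sigma_k(M_{\mu,\nu})$ are the Hilbert numbers of $M:\ell_1\to\ell_\infty$. If $h_k\le k^{-a}$ for all $k$, with $a>1$, then (3.3) replaces the order $k^{1-a}$ by $k^{1/2-a}\sqrt{\log(2+L/k)}$.

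**Theorem 3.4.** *Let $P$ be any PSF supported in $[-w,w]^2$, and let $n\ge5w$. For both boundary conditions and every $s\ge1$,*
$$T_s\le E_s\le\widetilde E_s,\qquad\widetilde E_{6s}\le C\sqrt{\log(2+w/s)}\;\sum_{j\ge0}2^{j/2}\,T_{2^js},\tag{3.4}$$
*where $C$ is absolute. In particular, if $r>1/2$ and $T_s\le C_0s^{-r}$ for all $s\ge1$, then*
$$\widetilde E_s\le C_r\,C_0\,s^{-r}\sqrt{\log(2+w/s)}\qquad(s\ge6).$$

*Proof.* The first inequalities are (2.2). Put $L=3w$ and $M=[\widehat P(\theta_j,\theta_l)]$. We show that every weighting of $M$ is dominated by a blurred rank-one image.

Given $\mu$, set $\mu'_j=(\mu_j+\mu_{-j})/2$ and
$$u(a)=L^{-1/2}\sum_j\sqrt{\mu'_j}\,e^{\mathrm ia\theta_j}\qquad(w<a\le4w),$$
with $u(a)=0$ elsewhere. This is a real unit vector, and $\widehat u(\theta_j)=\sqrt{L\mu'_j}$. Define $\nu'$ and $v$ from $\nu$ in the same way.

The image $uv^T$ vanishes on a border of width $w$. Hence $Y=A(uv^T)$ equals $P*(uv^T)$ and is supported in $[1,5w]^2$. The matrix $J=[L^{-1/2}e^{-\mathrm ia\theta_j}]$, with $j\in\mathbb Z_L$ and $1\le a\le5w$, has norm at most $\sqrt2$, and
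$$JYJ^T=M_{\mu',\nu'}.$$
Since $\mu\le2\mu'$ and $\nu\le2\nu'$, we get $\sigma_i(M_{\mu,\nu})\le4\sigma_i(Y)$ for all $i$. Cauchy–Schwarz on the index ranges $2^js<i\le2^{j+1}s$ gives
$$N_s(M)\le4\sqrt s\,\sum_{j\ge0}2^{j/2}T_{2^js}.$$
Now (3.3), Lemma 2.1 and (2.1) prove (3.4). The last statement follows by summing a geometric series. ∎

### 3.3. Removing the logarithm by exploiting regularity

Let $\Delta_h^1$ and $\Delta_h^2$ be the forward differences with step $h$ in the two coordinate directions. For $\alpha,\beta\in[0,1]$, define
$$V_\alpha(P)=\max\Big\{\|P\|_1,\ \max_{i,\;1\le h\le w}(w/h)^\alpha\|\Delta_h^iP\|_1\Big\},$$
$$\|X\|_{(\beta)}=\max\Big\{\|\bar X\|,\ \max_{i,\;1\le h\le w}(w/h)^\beta\|\Delta_h^i\bar X\|\Big\}.$$
We have $\|X\|_F\le\|X\|_{(0)}\le4\|X\|_F$, so $\beta=0$ corresponds to the spectral norm. The value $\beta=1/2$ covers bounded images of bounded variation, because $\|\Delta^i_h\bar X\|^2\le2h\|X\|_{\max}\|\Delta^i_1\bar X\|_1$.

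The construction sketches the Haar coefficients of $P$ one scale at a time. For $h$ a power of two, let $\Pi_h$ average an array over the aligned $h\times h$ blocks. Then
$$\Pi_hP-\Pi_{2h}P=\sum_{e=1}^3\sum_{a,b}D_h^e(a,b)\,\psi_h^e\big(\cdot-2h(a,b)\big).\tag{3.5}$$
Here $\psi_h^1,\psi_h^2,\psi_h^3$ are the rank-one Haar patterns on a $2h\times2h$ block, with entries $\pm1/(4h^2)$. The coefficient $D_h^e(a,b)$ is the corresponding signed sum of $P$ over block $(a,b)$. The array $D_h^e$ is supported in $[-R,R]^2$ with $R=\lceil w/h\rceil$.

> **Algorithm 1.** Multiscale Kronecker approximation, for $16\le s\le2w$.
>
> **Step 1.** Let $h_0$ be the power of two in $[8w/s,16w/s)$. Compute $\Pi_{h_0}P$ and the arrays $D_h^e$ for $h=2^{-j}h_0$, $j=1,\dots,\log_2h_0$.
>
> **Step 2.** Approximate each $D_h^e$ by Corollary 3.2, using the $\ell_1$ bound and rank budget $r_j=s/(12j^2)$.
>
> **Step 3.** Insert the approximations in (3.5), sum over the scales, and add $\Pi_{h_0}P$. Call the result $Q$.
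>
> **Step 4.** Return $A_s=A(Q)$.

For $s<16$ we take $Q=0$, and for $s>2w$ we take $Q=P$.

**Theorem 3.5.** *The array $Q$ has rank at most $s$. For all $\alpha,\beta\in[0,1]$ with $\alpha+\beta>0$ and every image $X$,*
$$\|(A-A(Q))X\|_F\le C_{\alpha+\beta}\,V_\alpha(P)\,s^{-\alpha-\beta-1/2}\,\|X\|_{(\beta)}.$$
*In particular, $\widetilde E_s\le C\,V_1(P)\,s^{-3/2}$.*

*Proof.* The cases $s<16$ and $s>2w$ are immediate. Otherwise $h_0\le w$, and $\Pi_{h_0}P$ has rank at most $2w/h_0+2\le s/2$. Upsampling an array and convolving it with a rank-one pattern do not increase its rank. The other terms of $Q$ therefore have total rank at most $3\sum_jr_j\le s/2$.

Up to normalization, each Haar pattern is a step-$h$ difference of a sign pattern on half of its block. Hence, for a suitable direction $i$,
$$\|D_h^e\|_1\le\|\Delta_h^iP\|_1\le V_\alpha(P)(h/w)^\alpha,\qquad\|\psi_h^e*\bar X\|\le(h/w)^\beta\|X\|_{(\beta)}.$$
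Upsampling does not change the supremum of a symbol. At scale $j$ we have $R\asymp w/h\asymp2^js$, so $\omega(R,r_j)\le Cj^{3/2}s^{-1/2}$. By Corollary 3.2, scale $j$ contributes at most
$$C\,V_\alpha(P)\,(2^js)^{-\alpha-\beta}\,j^{3/2}s^{-1/2}\,\|X\|_{(\beta)}\tag{3.6}$$
to $\|(P-Q)*\bar X\|$. The sum over $j$ converges because $\alpha+\beta>0$. ∎

### 3.4. Lower bounds for individual blurs

We now fix a physical blur and let the resolution vary. Let $p$ be a finite measure supported in $[-1,1]^2$, with functions identified with densities. Its discretization is
$$P(t)=p\big(w^{-1}(t+[0,1)^2)\big),\qquad t\in\mathbb Z^2.\tag{3.7}$$
Then $V_0(P)$ is bounded uniformly in $w$. If $p$ is a function of bounded variation, so is $V_1(P)$. From now on, constants may depend on $p$.

An *oblique arc* is the graph, over a compact interval, of a $C^1$ function whose derivative never vanishes. Let $\mathcal H^1$ denote length. A finite signed measure $q$ *charges an oblique arc* if there are $c_0>0$ and a Borel subset $S$ of such an arc, of positive length, with $q\ge c_0\mathcal H^1$ on $S$ or $-q\ge c_0\mathcal H^1$ on $S$.

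**Theorem 3.6.** *Let $\alpha=0$, or let $\alpha=1$ and $p\in BV(\mathbb R^2)$. Suppose that $q=\partial_1^\alpha p$ charges an oblique arc. There is $c>0$ such that, for $1\le s\le cw$ and $n\ge5w$, some nonzero nonnegative rank-one image $X$ satisfies*
$$\|AX-Z\|_F\ge c\,s^{-\alpha-\beta-1/2}\,\|X\|_{(\beta)}$$
*for all $\beta\in[0,1]$ and all $Z$ of rank at most $s$. This applies to $Z=A_sX$ for every choice of factors in (1.2).*

*Proof.* Assume $q\ge c_0\mathcal H^1$ on $S$; the other sign is symmetric. The negative part $q^-$ is singular with respect to length on $S$. By the differentiation theorem for measures and Egorov's theorem, there is $S'\subset S$ of positive length such that
$$q^+(B(z,\rho))\ge c_0\rho,\qquad q^-(B(z,\rho))=o(\rho)\tag{3.8}$$
as $\rho\to0$, uniformly for $z\in S'$.

Let $h\ge6$ be an integer for which $\rho=h/w$ is small. Since the arc is oblique, we can choose $m\ge c_1/\rho$ points $z_i\in S'$ that are $6\rho$-separated in each coordinate. The pixels $(a_i,b_i)=\lfloor wz_i\rfloor$ are then $5h$-separated in each coordinate.

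Put $\phi(a)=(1-|a|/h)_+$ and $\kappa=\phi*\phi$. Then $0\le\kappa\le h$, $\kappa(a)=0$ for $|a|\ge2h$, and $\kappa(a)\ge h/8$ for $|a|\le h$. Let $X$ be $\phi\phi^T$ centered at $(2w,2w)$. Its blur $AX$ is a translate of $Y=P*(\phi\phi^T)$. Since $\|\bar X\|\le2h$ and $\|\Delta_k^i\bar X\|\le Ch\min\{1,k/h\}$,
$$\|X\|_{(\beta)}\le Ch\rho^{-\beta}.\tag{3.9}$$

We next extract from $Y$ a matrix with a large diagonal. The array $P'=(w\Delta_1^1)^\alpha P$ satisfies
$$P'(t)=\int\chi(wz-t)\,dq(z).$$
For $\alpha=0$, the function $\chi$ is the indicator of $[0,1)^2$. For $\alpha=1$, integration by parts gives $\chi(y)=(1-|y_1-1|)_+\mathbf 1_{[0,1)}(y_2)$. In both cases $\chi$ is nonnegative, is supported in $[0,2]^2$, and has integer translates that sum to one. Define
$$D_{ij}=\big(P'*(\kappa\kappa^T)\big)(a_i,b_j)=\int k_{ij}\,dq,\qquad k_{ij}(z)=\sum_t\kappa(a_i-t_1)\kappa(b_j-t_2)\chi(wz-t).$$

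Separation gives $\sum_{i,j}k_{ij}\le h^2$. Moreover, $k_{ii}\ge h^2/64$ on $B(z_i,\rho/2)$, and $k_{ii}$ vanishes outside $B(z_i,5\rho)$. By (3.8), for small $\rho$,
$$D_{ii}\ge d:=c_2h^2\rho,\qquad\sum_{i,j}|D_{ij}|\le h^2|q|(\mathbb R^2)\le Kmd,$$
where $K$ depends only on $q$.

Delete every index whose absolute row sum or column sum exceeds $4Kd$. The remaining principal submatrix has order $m'\ge m/2$, spectral norm at most $4Kd$, and squared Frobenius norm at least $m'd^2$. If $J$ of its singular values are at least $d/2$, then
$$m'd^2\le16K^2d^2J+m'd^2/4.$$
Thus $J\ge m/(64K^2)\ge c_3/\rho$.

Finally, $D=F^TYG$. The columns of $G$ are disjointly supported translates of $\phi$, so $\|G\|_2\le\sqrt h$. The columns of $F$ are, up to sign, disjointly supported translates of $\phi$ if $\alpha=0$, and of $w$ times its first difference if $\alpha=1$. So $\|F\|_2\le\sqrt{2h}\,\rho^{-\alpha}$. It follows that $\sigma_J(Y)\ge ch\rho^{1+\alpha}$.

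Choose $h=\lfloor c_4w/s\rfloor$, with $c_4$ small enough that the estimates above apply and $c_3/\rho\ge2s$. For $s\le c_4w/6$ we have $h\ge6$ and $\rho\asymp1/s$. Hence
$$\sigma_{2s}(Y)\ge ch\,s^{-1-\alpha}.\tag{3.10}$$
The distance from $Y$ to the matrices of rank at most $s$ is at least $\sqrt s\,\sigma_{2s}(Y)$. Together with (3.9), this proves the theorem. ∎

For functions of bounded variation, the geometric condition is also necessary. We use two standard facts [2, Theorem 3.78 and Proposition 3.92].

- Up to zero length, the jump set of $p$ is covered by countably many $C^1$ curves. On it, $Dp=(p^+-p^-)\nu\,\mathcal H^1$, where $\nu$ is the normal.
- The rest of $Dp$ vanishes on sets of $\sigma$-finite length.

We say that $p$ has an *oblique edge* if $\nu_1\nu_2\ne0$ on a subset of the jump set of positive length.

**Theorem 3.7.** *Let $p\in BV(\mathbb R^2)$ be supported in $[-1,1]^2$, let $P$ be given by (3.7), and let $n\ge5w$.*

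*(a) If $p$ has an oblique edge, then*
$$cs^{-3/2}\le T_s\le E_s\le\widetilde E_s\le Cs^{-3/2}\qquad(1\le s\le cw).$$

*(b) Otherwise, $\sup_{w,n}\widetilde E_s=o(s^{-3/2})$ as $s\to\infty$.*

*Proof.* In case (a), a subset of the jump set of positive length lies on an oblique arc and has $(p^+-p^-)\nu_1\neq0$. Thus $\partial_1p$ charges an oblique arc, and Theorems 3.5 and 3.6 apply.

For (b), fix $\varepsilon>0$. We claim that $|Dp|=\mu_1+\mu_2+\mu_3$, where:

- $\mu_1$ is supported in $(Z\times\mathbb R)\cup(\mathbb R\times Z)$ for a compact null set $Z$;
- $\mu_2$ has mass at most $\varepsilon$;
- $\mu_3$ gives mass $o(\rho)$ to squares of side $2\rho$, uniformly as $\rho\to0$.

Indeed, by Sard's theorem, the points of a $C^1$ curve with vertical tangent project to a null set on the horizontal axis. The same holds with the axes exchanged. Inner regularity then handles the jump part. For the remaining part, the set where its upper one-dimensional density is positive has $\sigma$-finite length [2, Theorem 2.56], and so carries none of its mass. Egorov's theorem gives $\mu_3$.

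Put $\rho=h/w$. Each Haar coefficient is bounded by $\rho$ times the $|Dp|$-mass of its open block. We can therefore split $D_h^e=D_1+D_2+D_3$, with the entries of $D_i$ bounded in the same way by $\mu_i$.

The array $D_1$ occupies $o(1/\rho)$ rows and columns, so its rank is $o(1/\rho)$. We have $\|D_2\|_*\le\|D_2\|_1\le\varepsilon\rho$. The array $D_3$ has order $O(1/\rho)$ and $\|D_3\|_F^2=o(\rho^3)$, so $\|D_3\|_*=o(\rho)$. Since $\varepsilon$ is arbitrary, for each fixed $\delta>0$,
$$\sigma_{\lceil\delta/\rho\rceil}(D_h^e)=o(\rho^2)\qquad(\rho\to0),\tag{3.11}$$
uniformly in $w$.

Fix $j_0$ and modify Algorithm 1 at the scales $j\le j_0$. Spend half of the budget $r_j$ on a truncated SVD of $D_h^e$, and apply Corollary 3.2 with the other half to the remainder $D$. By (3.11), $R\|D\|_2=o(\rho)$, so these scales contribute $o(s^{-3/2})$. Using (3.6) at the other scales gives
$$\limsup_{s\to\infty}\;s^{3/2}\sup_{w,n}\widetilde E_s\le C\sum_{j>j_0}j^{3/2}2^{-j}.$$
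Let $j_0\to\infty$. ∎

### 3.5. Complexity Analysis

Step 2 of Algorithm 1 has a simple form. For an array $D$, the columns of $VG$ are the sampled symbols of random one-dimensional filters. Their entries are independent Gaussians, with variance $\sum_a|D_{ab}|$ at position $b$.

Each row of the sampled symbol of $D$ is then fitted to these columns in the maximum norm. Treating real and imaginary parts separately makes this a linear program. A draw succeeds with probability greater than $1/10$, and success can be checked. The whole construction therefore uses an expected number $O(w)$ of linear programs, each with $O(s)$ unknowns and $O(w)$ constraints. None of this work depends on $n$.

A standard perturbation argument transfers the approximation rate to the restored image.

**Corollary 3.8.** *Let $A_s$ be given by Algorithm 1, and let $\Phi_s$ be (1.1) with $A_s$ in place of $A$. Let $x^*$ and $x_s^*$ minimize $\Phi$ and $\Phi_s$. Let $x_k$ be the FISTA iterates for $\Phi_s$, with the last two terms of (1.1) in the proximal step and Lipschitz constant $\Lambda\ge\|A_s\|_2^2$, $\Lambda>0$. Then, for $k\ge1$,*
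$$\|x_k-x^*\|_2\le\frac{2\sqrt\Lambda\,\|x_0-x_s^*\|_2}{\lambda(k+1)}+\frac{C\,V_1(P)}{\lambda s^{3/2}}\Big(\|x^*\|_2^2+\frac{\|Ax^*-b\|_2^2}{\lambda^2}\Big)^{1/2}.$$

*Proof.* FISTA satisfies $\Phi_s(x_k)-\Phi_s(x_s^*)\le2\Lambda\|x_0-x_s^*\|_2^2/(k+1)^2$; see [4] and [3, Theorem 10.34]. Strong convexity bounds $\|x_k-x_s^*\|_2$ by the first term.

Put $d=x_s^*-x^*$ and $\varepsilon=\|A-A_s\|_2$. Subtracting the two optimality conditions and using the monotonicity of $\partial\Psi$ gives
$$\|A_sd\|_2^2+\lambda^2\|d\|_2^2\le\varepsilon\|x^*\|_2\|A_sd\|_2+\varepsilon\|Ax^*-b\|_2\|d\|_2.$$
Cauchy–Schwarz and Theorem 3.5 bound $\|d\|_2$ by the second term. ∎

The matrix products in one iteration cost $O(sn^2\log n)$ with one-dimensional FFTs. For a fixed aperture with an oblique edge at fine resolution, a model error $\|A-A_s\|_2\le\delta$ requires, and is achieved by, $s\asymp\delta^{-2/3}$.

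## 4. Examples

All examples in this section are analytical.

**Example 1 (defocus and camera shake).** Out-of-focus blur is the normalized indicator of a disk, which has an oblique edge. Camera shake can be modeled by the occupation measure of a $C^1$ path. If both velocity components are nonzero at some instant, this measure charges an oblique arc. For $s\le cw$, Theorems 3.5 and 3.6 and the bound (3.1) give the following orders for the best worst-case error.

| Blur | All images ($\beta=0$) | Images with edges ($\beta=1/2$) |
|---|---|---|
| Out of focus | $s^{-3/2}$ | $s^{-2}$ |
| Camera shake | between $s^{-1/2}$ and $s^{-1/2}\sqrt{\log(2+w/s)}$ | $s^{-1}$ |

The small values of $s$ observed in [7] are thus consistent with moderate accuracy requirements. They do not reflect exponential convergence.

**Example 2 (polygonal apertures).** An iris with straight blades gives a polygonal PSF. If one side is oblique, the optimal error has order $s^{-3/2}$. The standard construction does not reach it.

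**Theorem 4.1.** *Let $p$ be the normalized indicator of a convex polygon in $[-1,1]^2$ with a side parallel to neither axis, and let $n\ge5w$. Let $P_s$ be given by (2.3), with any weights of condition number at most $2$. Then*
$$\|A-A(P_s)\|_2\ge c/s\qquad(1\le s\le cw).$$

*Proof.* Convolution with $\phi$ has norm at most $h$. Hence (3.10), with $\alpha=1$, gives $\sigma_s(P)\ge c/(ws)$. We can write
$$P_s=PZP,\qquad Z=W_2\,[W_1PW_2]_s^{+}\,W_1,$$
where $+$ denotes the pseudoinverse. Thus $P_s$ is supported in $[-w,w]^2$, and $\|Z\|_2\le4/\sigma_s(P)\le Cws$.

Let $\nu$ be a unit normal to the oblique side, and put $\theta=\tau\nu/w$ with $1\le\tau\le w$. By convexity, every row and column of $P$ has variation $O(w^{-2})$. Summation by parts shows that $P$ and $P^T$ map the exponential vectors with frequencies $\theta_2$ and $\theta_1$, respectively, to vectors of norm $O(w^{-1/2}\tau^{-1})$. Consequently
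$$|\widehat{P_s}(\theta)|\le Cs/\tau^2.\tag{4.1}$$

Let $g(y)$ be the integral of $p$ over the line $z\cdot\nu=y$. On its support $[y_0,y_1]$, the function $g$ is continuous and piecewise linear, and $g(y_0)+g(y_1)>0$. Integration by parts gives
$$\widehat p(\tau\nu)=\frac{g(y_0)e^{-\mathrm i\tau y_0}-g(y_1)e^{-\mathrm i\tau y_1}}{\mathrm i\tau}+O(\tau^{-2}).$$
When $\tau(y_1-y_0)$ is an odd multiple of $\pi$, the first term has modulus $c'/\tau$, with $c'=g(y_0)+g(y_1)$.

To compare $\widehat p$ with $\widehat P$, write
$$\widehat p(w\theta)=\sum_te^{-\mathrm i\theta\cdot t}\int_{\text{pixel }t}p(z)\,e^{-\mathrm i\theta\cdot(wz-t)}\,dz.$$
Replace the last exponential by its mean over the pixel, which is independent of $t$ and has modulus at most one. This causes no error on pixels where $p$ is constant. It causes an error $O(|\theta|w^{-2})$ on each of the other $O(w)$ pixels. Thus $|\widehat P(\theta)|\ge|\widehat p(\tau\nu)|-C\tau/w^2$.

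Combining this with (4.1), for the values of $\tau$ specified above,
$$|\widehat P(\theta)-\widehat{P_s}(\theta)|\ge\frac{c'}{\tau}-\frac{Cs}{\tau^2}-\frac{C\tau}{w^2}.$$
Choose such a $\tau$ in $[Ks,2Ks]$, where $K$ is a large constant. If $s\le cw$ with $c$ small, the right side is at least $c'/(2\tau)$. Apply Lemma 2.2 to the PSF $P-P_s$, with zero Kronecker terms, to finish the proof. ∎

**Example 3 (the logarithm in Theorem 3.4).** Let $w=2^d$ with $d\ge240$, and let $P$ put mass $1/d$ at each of the pixels $(2^i,2^i)$, $i=1,\dots,d$. The blur of a unit rank-one image has rank at most $d$ and nuclear norm at most $2$. Hence $T_k\le2/\sqrt k$, and $T_k=0$ for $k\ge d$. For $s=\lfloor d/240\rfloor$, the sum in (3.4) is therefore $O(d^{-1/2})$. We show that $E_{6s}$ is nevertheless bounded below by a constant.

The symbol is $g(\xi+\eta)$, where $g(\theta)=d^{-1}\sum_ie^{-\mathrm i2^i\theta}$. Products of distinct functions $\cos2^i\theta$ have mean zero. The inequality $e^{y/2}\le\cosh\frac12+y\sinh\frac12$ for $|y|\le1$ then shows that $\exp(\frac d2\operatorname{Re}g)$ has mean at most $e^{d/8}$. So the set $\{\operatorname{Re}g>1/2\}$ has normalized measure at most $e^{-d/8}$.

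A greedy choice gives at least $e^{d/8}$ frequencies with $\operatorname{Re}g(\xi-\xi')\le1/2$ for every distinct pair. Since $g(0)=1$, the corresponding functions $\widehat P(\xi,\cdot)$ are $1/2$-separated in the supremum norm.

Suppose a sum $B$ of $k$ separable functions satisfies $\|\widehat P-B\|_\infty\le1/8$. The functions $B(\xi,\cdot)$ are then $1/4$-separated in a ball of radius $9/8$ of a space of real dimension at most $2k$. Comparing volumes gives $e^{d/8}\le10^{2k}$, so $k>d/40$.

Lemma 2.2 now yields $E_{6s}\ge3/40$. The ratio of $E_{6s}$ to the sum in (3.4) is thus at least of order $\sqrt d\asymp\sqrt{\log(2+w/s)}$. The same example, with $C_0=2d^{r-1/2}$, shows that this factor is also needed in the last statement of Theorem 3.4.

## 5. Conclusion

For PSFs of half-width at most one fifth of the image side, algebraic rates of Kronecker approximation faster than $s^{-1/2}$ are determined by the action of the blur on rank-one images, up to a necessary logarithmic factor. For PSFs of bounded variation with an oblique edge, the optimal spectral norm error has order exactly $s^{-3/2}$ when $s\le cw$. Structured factors attain this order, arbitrary factors cannot improve it, and the SVD construction misses it for convex polygons with an oblique side.

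Three questions remain open here. For an individual motion blur acting on arbitrary images, our bounds differ by a factor $\sqrt{\log(2+w/s)}$. Our lower bounds concern the forward model, and we have not proved a converse to Corollary 3.8. Finally, three-dimensional blurs lead to tensor rank, where the singular value arguments used here do not apply.
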